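# Stars and the Triangle Are the Only Connected Tullock Networks Where Unrestricted Donations Always Have a Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of Tullock lottery contests, a player can profit from giving part of its budget away. Díaz-García, Bullo and Marden proposed designing such donations with Nash-seeking dynamics and asked for algorithmic guarantees. We determine when there is an equilibrium to seek. If every player may donate to every other, a connected network has a pure equilibrium in donations for all item values and budgets if and only if it is a star or a triangle. On every tree other than a star, existence fails at some budgets for every choice of positive values. We also study approximation. Unrestricted donations always admit a profile at which no player can more than double its payoff. With a restricted donation graph, no finite factor can be guaranteed in pure strategies, even for six players.

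## I. Introduction

An agent who fights on several fronts must divide its resources among them, so strengthening one of its opponents can relieve the others. A gift can therefore pay for itself. Kovenock and Roberson [2] showed this for two players facing a common enemy in Colonel Blotto games, and Rietzke and Roberson [3] showed it for lottery contests. Recent work on the same three-player structure treats lossy transfers [4] and compares transfers of budgets with transfers of contests [5].

Conflict networks [6], [7] allow arbitrary patterns of rivalry. Díaz-García, Bullo and Marden [1] introduced budget transfers into this setting. They showed that two players joined by a path other than a direct edge have a mutually beneficial transfer for suitable values and budgets. They then let each player choose a vector of donations, computed the gradients of the resulting payoffs, and suggested Nash-seeking algorithms for designing the donations. Their simulations have one active donor, and they leave algorithmic guarantees open.

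With several donors, one player's gift can defeat the purpose of another's. To our knowledge, existence of equilibrium in this donation game has not been studied. The closest two-stage models have different first movers. In Deng et al. [8], contest designers choose the participants and biases of pairwise lottery contests, and their game can lack an equilibrium. In Bagchi, Faria and Mathews [9], three outside sponsors fund three combatants.

We ask two questions: *on which networks is an equilibrium in donations guaranteed?* and *how close to equilibrium can the players get elsewhere?* Throughout, equilibria are in pure strategies.

First, we answer the former question completely for connected networks with unrestricted donations. Existence is guaranteed on stars and on the triangle, and on no other graph. In particular, it can fail on the four-player line, the graph on which the dynamics of [1] are simulated. Second, we show that on trees other than stars no choice of values restores the guarantee. Finally, we show that the latter question depends on who may donate to whom. A factor of two is always attainable with unrestricted donations, whereas a donation graph with two edges can rule out any prescribed factor. These obstructions apply to every algorithm.

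Section II defines the game. Section III states the characterization and outlines its proof. Section IV treats approximate equilibria, and Section V concludes. The remaining proofs are in the Appendix.

## II. Model

### A. Contest Games in Networks

We use the model of [1]. The players $\mathcal P=\{1,\dots,n\}$ are the nodes of an undirected graph $\mathcal G=(\mathcal P,\mathcal E,v)$. Each edge $(i,j)$ is an item of value $v_{ij}=v_{ji}>0$. We set $v_{ij}=0$ on non-edges and write $V_i=\sum_j v_{ij}$.

Given budgets $y\in\mathbb R^n_{>0}$, the players simultaneously divide their budgets among their items. A player wins an item with probability equal to its share of the effort spent on it, or $1/2$ if both efforts vanish. Its payoff is the expected value it wins. Equilibrium payoffs are unique by Lemma 1 below, and we denote them by $U_i(y)$. An isolated player has payoff zero.

A *leaf* is a player with exactly one neighbor. A *star* consists of one center and any positive number of leaves attached to it.

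### B. The Donation Game

Player $i$ starts with a budget $B_i>0$. Before the contests, all players simultaneously choose amounts $d_{ij}\ge0$ with $\sum_j d_{ij}=B_i$. The retained amount $d_{ii}$ must be positive, as for the bilateral transfers of [1]. A gift $d_{ij}>0$ with $j\ne i$ is allowed only along an edge of an undirected *donation graph*. Donations are *unrestricted* if this graph is complete. The resulting budgets are $y_j=\sum_i d_{ij}$, and player $i$ receives $U_i(y)$.

A profile $d$ is an *$\alpha$-equilibrium* if no player can obtain more than $\alpha$ times its payoff by changing its own donations. An *equilibrium* is a $1$-equilibrium.

For an illustration, take the line $1-2-3-4$ with unit values and $B=(1,9,\epsilon,\epsilon)$. The table gives rounded payoffs as $\epsilon\to0$, for gifts of size $0.1$.

| Gifts | $U_1$ | $U_2$ |
|---|---|---|
| none | 0.1000 | 1.9000 |
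| $1\to3$ | 0.1200 | 1.8400 |
| $1\to3$ and $2\to4$ | 0.0956 | 1.9004 |
| $2\to4$ | 0.1010 | 1.8990 |

Player 1 gains by funding player 3, who distracts player 2. Player 2 answers by funding player 4, who distracts player 3. The first gift is now wasted and is withdrawn, after which the second is also withdrawn. A cycle alone does not exclude an equilibrium, but we will show that this mechanism can destabilize every profile.

## III. Existence of Equilibrium Donations

Our main result is the following.

**Theorem 1.** *Let the conflict graph be connected, with $n\ge2$, and let donations be unrestricted.*

*(a) If the graph is a star or a triangle, the donation game has an equilibrium for all values and budgets.*

*(b) On every other graph there are values, budgets and $\gamma>0$ such that, at every donation profile, some player can gain more than $\gamma$ by deviating.*

*(c) If the graph has a leaf and is not a star, such budgets and $\gamma$ exist for every choice of positive values.*

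Because the gap $\gamma$ is uniform over profiles, the failure is not caused by the strict constraint $d_{ii}>0$.

### A. Equilibrium Costs

We use the per-unit costs of [1]. We must allow a cost to vanish, which happens when a player wins all its items unopposed. The resulting description is known from Deng et al. [8]. We include a proof because its monotonicity argument, a method also used in [7], gives Lemma 2.

For $\lambda\in\mathbb R^n_{\ge0}$ with $\lambda_i+\lambda_j>0$ on every edge, define on each edge

$$x_{ij}=\frac{v_{ij}\lambda_j}{(\lambda_i+\lambda_j)^2},\qquad p_{ij}=\frac{\lambda_j}{\lambda_i+\lambda_j}=\frac{x_{ij}}{x_{ij}+x_{ji}}.\tag{1}$$

Sums involving these quantities run over neighbors.

**Lemma 1.** *For every $y>0$ there is exactly one such $\lambda$ satisfying, for all $i$,*

$$\sum_j x_{ij}\le y_i,\quad\text{with equality if }\lambda_i>0.\tag{2}$$

*It depends continuously on $y$. The contest game has a pure Nash equilibrium, and in every such equilibrium player $i$ wins item $(i,j)$ with probability $p_{ij}$.*

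Equations (1) and (2) give

$$x_{ij}+x_{ji}=\frac{v_{ij}}{\lambda_i+\lambda_j},\qquad \lambda_i(x_{ij}+x_{ji})^2=v_{ij}x_{ji},\qquad v_{ij}p_{ij}^2=\lambda_jx_{ij},\tag{3}$$

$$\lambda_iy_i=\sum_j v_{ij}p_{ij}p_{ji}\le V_i/4.\tag{4}$$

If $i$ is a leaf attached to $h$, then (2) forces $\lambda_h>0$. Separating the cases $\lambda_i>0$ and $\lambda_i=0$ gives

$$U_i=\min\Big\{v_{ih},\sqrt{v_{ih}y_i\lambda_h}\Big\},\qquad x_{ih}=y_i\ \text{ whenever }p_{ih}<1.\tag{5}$$

**Lemma 2.** *Let $\mathcal G'$ be obtained from $\mathcal G$ by deleting edges of total value $\nu$, and mark its quantities with primes. Then, for every $y>0$ and every $i$,*

$$|U_i(y)-U_i'(y)|\le\nu+\tfrac12\sqrt{\nu V_i'}.$$

This bound does not depend on the budgets, so it holds uniformly over donation profiles.

### B. Overview of the Proof of Theorem 1

*1) Stars.* By (5), all leaves benefit from raising the center's cost. This common interest allows an argument in the style of potential games [10].

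**Proposition 1.** *On a star with unrestricted donations, there is an equilibrium in which the center neither gives nor receives and no leaf does both.*

*2) The triangle.* For $\{i,j,k\}=\{1,2,3\}$, let

$$\Omega_{ij}=\{y>0:\ y_j<y_i,\ \ y_j<y_k,\ \ v_{ij}y_k<v_{jk}y_i\}.$$

These six sets are pairwise disjoint. The first two inequalities identify $j$ as the poorest player, and the third then determines $i$.

**Lemma 3.** *On a triangle with budgets $B$, suppose that player $i$ can gain by donating while nobody else donates. Then it has an optimal donation with a single recipient $j$, such that both $B$ and the resulting budget vector lie in $\Omega_{ij}$.*

If nobody gains by donating, the profile without gifts is an equilibrium. Otherwise, let a player $i$ who gains make the donation in Lemma 3, producing $y\in\Omega_{ij}$. If another player $i'$ could now gain, Lemma 3 applied at budgets $y$ would put $y$ in some $\Omega_{i'j'}$. This contradicts disjointness. Together with Proposition 1, this proves part (a).

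*3) Graphs with a leaf.* The next result makes the mechanism of Section II-B rigorous.

**Proposition 2.** *Let $\mathcal G$, not necessarily connected, contain a path $a-h-k-k'$ in which $a$ is a leaf. Fix any positive values and let donations be unrestricted. For all sufficiently small $\delta>0$, if*

$$B_h=1,\qquad B_a=\delta,\qquad 0<B_j\le\delta^3\quad(j\ne a,h),$$

*then at every donation profile, $a$ or $h$ can gain more than $\delta^4$.*

Suppose a connected graph has a leaf $a$ and is not a star. Then the neighbor $h$ of $a$ has a neighbor $k$ that is not a leaf. Proposition 2 applies and proves part (c).

*4) General graphs.* A connected graph that is neither a star nor a triangle contains a path $a-h-k-k'$ on four distinct nodes. Delete all edges at $a$ except $(a,h)$, give the remaining edges value one, and take the budgets from Proposition 2. Then restore the deleted edges with a small total value. By Lemma 2, we can ensure that every payoff at every profile changes by at most $\delta^4/4$. Part (b) follows with $\gamma=\delta^4/2$. ∎

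## IV. Approximate Equilibrium Donations

Since $U_i\le V_i$, the instances in Theorem 1(b) have no $\alpha$-equilibrium for some $\alpha>1$. With unrestricted donations this failure is bounded. With restricted donations it can be as large as the payoffs permit.

**Theorem 2.**

*(a) On every connected conflict graph with $n\ge2$, the game with unrestricted donations has a $2$-equilibrium.*

*(b) For every $\varepsilon>0$ there is a connected six-player instance, with a donation graph of two edges, that has the following property. At every donation profile, some leaf wins its item with probability at most $\varepsilon$ and has a deviation that wins it with probability one. In particular, there is no $\alpha$-equilibrium for $\alpha<1/\varepsilon$.*

For part (a), set $d_{ij}=B_iV_j/\sum_lV_l$. Then $y_j=\rho V_j$ for a common $\rho$, and the constant vector $\lambda_j=1/(4\rho)$ satisfies (2). Each player receives $V_i/2$, and no deviation can yield more than $V_i$.

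In part (b), two leaves each fund a proxy. One leaf wins when the proxies' budgets are far apart, and the other wins when they are comparable. Each can bring about its preferred situation whatever the other does.

## V. Conclusions

Beneficial gifts are possible under very weak conditions on the network [1]. Guaranteed equilibria are much rarer: among connected networks with unrestricted donations, the guarantee ends as soon as the network contains a path on four players. A general convergence theorem for donation dynamics must therefore restrict the instances or aim at something other than a pure Nash equilibrium. Our results do not address mixed equilibria or convergence to stationary points.

Two questions remain. The best universal approximation factor for unrestricted donations lies in $(1,2]$, and we do not know its value. We also do not know whether Theorem 1(c) extends to graphs without leaves other than the triangle.

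## Appendix

### A. Proof of Lemmas 1 and 2

*Existence of costs.* For $\epsilon>0$, the map

$$\lambda_i\mapsto\max\Big\{\epsilon,\ y_i^{-1}\sum_jv_{ij}p_{ij}p_{ji}\Big\}$$

sends the box $\prod_i[\epsilon,\epsilon+V_i/(4y_i)]$ continuously into itself. By Brouwer's theorem it has a fixed point. Since $v_{ij}p_{ij}p_{ji}=\lambda_ix_{ij}$, this point satisfies $\sum_jx_{ij}\le y_i$, with equality if $\lambda_i>\epsilon$. In particular $\lambda_i+\lambda_j\ge v_{ij}/(y_i+y_j)$. Any limit point as $\epsilon\to0$ therefore satisfies (2).

*Comparison of two solutions.* Let $\lambda$ solve (2) on $\mathcal G$, and let $\lambda'$ solve it on $\mathcal G'$ with the same budgets. On a common edge $(i,j)$, write $p=p_{ij}$, $q=1-p$ and $s=(\lambda_i+\lambda_j)/(\lambda_i'+\lambda_j')$. Since $s+1/s\ge2$,

$$
\begin{aligned}
&(\lambda_i-\lambda_i')(x_{ij}-x_{ij}')+(\lambda_j-\lambda_j')(x_{ji}-x_{ji}')\\
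&\qquad=v_{ij}\big[2pq+2p'q'-(s+1/s)(pq'+p'q)\big]\le-2v_{ij}(p-p')^2.
\end{aligned}\tag{6}
$$

Let $F_i=\sum_jx_{ij}$, let $f_i$ be the part of this sum on deleted edges, and let $F_i'=\sum_jx'_{ij}$. Condition (2) gives $(\lambda-\lambda')\cdot(F-F')\ge0$. Hence

$$(\lambda-\lambda')\cdot(F-f-F')\ge-\lambda\cdot f=-2\sum_{\text{deleted}}v_{ij}p_{ij}p_{ji}\ge-\nu/2.$$

Summing (6) over the common edges now yields

$$\sum_{(i,j)\in\mathcal E'}v_{ij}(p_{ij}-p_{ij}')^2\le\nu/4.\tag{7}$$

With no edges deleted, (7) shows that $p$ is unique, and (4) then shows that $\lambda$ is unique. Along a sequence of budgets converging to $y>0$, the costs stay bounded and their sums on edges stay bounded away from zero. Every limit point thus solves (2) at $y$, which proves continuity.

*Nash equilibria.* Given a solution of (2), let every player use the efforts $x_{ij}$ and place any remaining budget arbitrarily. A player with $\lambda_i=0$ wins all its items. A player with $\lambda_i>0$ faces positive effort on each item, so its payoff is concave. Its allocation satisfies the Karush–Kuhn–Tucker conditions with multiplier $\lambda_i$. The profile is therefore a Nash equilibrium.

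Conversely, let $z$ be a pure Nash equilibrium. No item has zero total effort, since either contestant could then win it with an arbitrarily small effort. Thus there are multipliers $\lambda_i\ge0$ with

$$\frac{v_{ij}z_{ji}}{(z_{ij}+z_{ji})^2}\le\lambda_i,\quad\text{with equality if }z_{ij}>0.$$

If both efforts on an edge are positive, solving these equations gives $z_{ij}=x_{ij}$ and $z_{ji}=x_{ji}$. If $z_{ij}=0<z_{ji}$, then $\lambda_j=0<\lambda_i$, $x_{ij}=0$, and $x_{ji}=v_{ij}/\lambda_i\le z_{ji}$. So (2) holds and the winning probabilities are $p_{ij}$. This proves Lemma 1.

Finally, the deleted edges contribute at most $\nu$ to $U_i$. By (7) and Cauchy–Schwarz, the contribution of the other edges changes by at most $\frac12\sqrt{\nu V_i'}$. This proves Lemma 2. ∎

### B. Proof of Proposition 1

Let $h$ be the center. Among positive vectors $y$ with $y_h=B_h$ and the same total as $B$, choose one that maximizes

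$$\Psi(y)=\lambda_h(y)\prod_{j\ne h}\min\{y_j,B_j\}.$$

The function $\Psi$ is positive and continuous, and by (4) it tends to zero when any coordinate does. So a maximizer exists. Implement it by letting the leaves with $y_j<B_j$ give their surplus to the leaves with $y_j>B_j$. Each leaf $j$ then retains exactly $\min\{y_j,B_j\}$ of its own budget.

*The center cannot gain.* Each leaf has only one possible allocation, so $U_h$ is the maximum of $\sum_jv_{hj}z_j/(z_j+y_j)$ over allocations $z$ of the center's budget. A gift reduces that budget and increases some $y_j$, so it cannot raise $U_h$.

*A leaf cannot gain by adding a gift to the center.* Suppose that, starting from any budgets, such a gift raises the payoff of leaf $i$. By (5), $\lambda_h$ rises. For every other leaf $j$, the effort

$$x_{hj}=\max\Big\{0,\sqrt{v_{hj}y_j/\lambda_h}-y_j\Big\}$$

does not rise. Neither does $x_{hi}=y_i(1/p_{ih}-1)$. But these efforts sum to the center's budget, which has risen. This is a contradiction.

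*A leaf cannot gain by changing its gifts to other leaves.* Let such a deviation by $i$ produce $y'$. Every other leaf $j$ still has what it retained, so $\min\{y_j',B_j\}\ge\min\{y_j,B_j\}$. Moreover,

$$\frac{\min\{y_i',B_i\}}{\min\{y_i,B_i\}}\ge\frac{y_i'}{y_i}.$$

If $i$ receives nothing, this is an equality. If $i$ receives something, it was giving nothing, so $y_i'\le y_i$. The inequality then holds because $\min\{t,B_i\}/t$ is nonincreasing in $t$. Consequently

$$1\ge\frac{\Psi(y')}{\Psi(y)}\ge\frac{y_i'\lambda_h(y')}{y_i\lambda_h(y)},$$

and (5) gives $U_i(y')\le U_i(y)$. ∎

### C. Proof of Lemma 3

We first study transfers from player 1 to player 2. In this proof, write $(\lambda_1,\lambda_2,\lambda_3)=(a,b,c)$ and set

$$\xi=\frac{v_{23}}{(b+c)^3},\qquad\eta=\frac{v_{13}}{(a+c)^3},\qquad\zeta=\frac{v_{12}}{(a+b)^3},$$

$$X=(b+c)\xi,\qquad Y=(a+c)\eta,\qquad Z=(a+b)\zeta,\qquad e=b-2a-c.$$

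The left sides of (2) are

$$F_1=bZ+cY,\qquad F_2=aZ+cX,\qquad F_3=aY+bX.$$

Define $\Pi=K_2Z^2+K_1Z+K_0$, where

$$
\begin{aligned}
K_2&=2(a+b)(a\eta+b\xi),\\
K_1&=2aY^2+bX^2+\xi\eta\,(2ac^2+3bc^2+7abc+ab^2-b^2c),\\
K_0&=cX^2Y-ce\,\xi Y^2.
\end{aligned}
$$

By Lemma 1, $\Pi$ is a continuous function of $y$.

**Step 1. If $\Pi(y)>0$, then $U_1(y_1-\tau,y_2+\tau,y_3)$ is nonincreasing for $\tau$ near zero.**

Choose a neighborhood of zero on which $\Pi>0$. By (2), the costs are semialgebraic functions of $\tau$. The neighborhood therefore splits into finitely many points and intervals, on each of which the set of vanishing costs is constant. By continuity it suffices to treat each interval.

If $\lambda_1=0$, then $U_1=V_1$ is constant. If $\lambda_j=0$, where $\{j,k\}=\{2,3\}$, then $U_1=v_{1k}y_1/(y_1+y_k)$, which decreases along the transfer.

If all costs are positive, the budgets equal $F(\lambda)$, and

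$$N:=-\frac{\partial F}{\partial\lambda}=
\begin{pmatrix}
2(b\zeta+c\eta)&(b-a)\zeta&(c-a)\eta\\
(a-b)\zeta&2(a\zeta+c\xi)&(c-b)\xi\\
(a-c)\eta&(b-c)\xi&2(a\eta+b\xi)
\end{pmatrix}.$$

As observed in [1], this is a positive diagonal matrix plus a skew-symmetric matrix, so $\det N>0$. The costs are thus differentiable in $\tau$, with $N\dot\lambda=(1,-1,0)^\top$. Put

$$D=2(a\eta+b\xi),\quad P=Z+2c\xi,\quad Q=Z+2c\eta,\quad q=(c-a)\eta,\quad r=(c-b)\xi.$$

Cramer's rule gives

$$\det N\cdot(\dot a,\dot b,\dot c)=\big(DP+r(q+r),\ -DQ-q(q+r),\ qP-rQ\big).$$

Substituting into $\dot U_1=aZ\dot b+aY\dot c-F_1\dot a$ and collecting powers of $Z$ gives $\dot U_1=-\Pi/\det N<0$.

**Step 2. If $\Pi(y)\le0$, then $y\in\Omega_{12}$.**

We have $K_2\ge2ab\eta$, and the parenthesis in $K_1$ is at least $-bce$. With $H=b\eta Z+Y^2>0$, it follows that

$$0\ge\Pi\ge(2aZ-ce\xi)H+X^2F_1.\tag{8}$$

Since $X^2F_1>0$, we obtain

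$$c>0,\qquad e>0,\qquad 2aZ<ce\xi.\tag{9}$$

In particular $b>2a+c>0$. Thus $y_2=F_2$, $y_3=F_3$ and $y_1\ge F_1$, and it suffices to show that $F\in\Omega_{12}$.

We have $e\xi\le X$ and $cH\le YF_1$. So (8) gives $X^2F_1\le XYF_1$, that is, $X\le Y$. Hence

$$F_1-F_2=(b-a)Z+c(Y-X)>0.$$

By (9) and $c\xi\le X$,

$$F_3-F_2=aY+(b-c)X-aZ\ge eX-aZ>0.$$

For the third inequality, write

$$v_{23}F_1-v_{12}F_3=Y\big[c(b+c)^2X-a(a+b)^2Z\big]-b(a-c)(2b+a+c)XZ.\tag{10}$$

Since $e(a+b)^2\le(b-2a)(a+b)^2\le b^3$, inequality (9) gives

$$a(a+b)^2Z<\tfrac12c\xi b^3\le\tfrac12cb^2X.$$

The first term on the right of (10) therefore exceeds $\frac12cb^2XY$. If $a\le c$, we are done.

Suppose $a>c$. Then $\xi\eta b^2(a-c)Z\le K_1Z\le-K_0\le ce\xi Y^2$, so

$$b^2(a-c)Z\le ce(a+c)Y.$$

With $u=a+c<b$, we have $eu\le(b-\frac32u)u\le b^2/6$. The term subtracted in (10) is thus at most

$$3b^2(a-c)XZ\le3ceuXY\le\tfrac12cb^2XY.$$

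So (10) is positive, which completes Step 2.

**Step 3. Optimal donations.**

Player $i$ can reach exactly the positive vectors $y$ with the same total as $B$ and with $y_j\ge B_j$ for $j\ne i$. On this set, (3) and (4) give

$$U_i\le\sum_{j\ne i}\sqrt{v_{ij}y_iV_j/(4B_j)},$$

which tends to zero with $y_i$. Since $i$ can gain, its supremum payoff is positive. It is therefore attained on a nonempty compact set that excludes $B$. Choose a maximizer $y$ with $y_i$ as large as possible.

Let $j$ be any player with $y_j>B_j$, and relabel $(i,j)$ as $(1,2)$. If $\Pi(y)>0$, Step 1 lets the donor take back part of this gift without loss, contrary to the choice of $y$. Hence $y\in\Omega_{ij}$ by Step 2. Disjointness of the six sets shows that there is only one recipient. Undoing the gift raises $y_i$ and lowers $y_j$, which preserves the three inequalities defining $\Omega_{ij}$. So $B\in\Omega_{ij}$ as well. ∎

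### D. Proof of Proposition 2

All implicit constants depend only on the graph and its values, and $\delta$ is taken sufficiently small. Let $T=1+O(\delta)$ be the total budget. Let $L$ be the set of leaves attached to $h$, and let $R=\mathcal P\setminus(L\cup\{h\})$. Then $a\in L$ and $k\in R$. Write

$$v_j=v_{hj},\qquad V_j^R=\sum_{i\in R}v_{ij},\qquad R^+=\{j\in R:V_j^R>0\}.$$

Every neighbor of $h$ in $R$ has a second neighbor, so it belongs to $R^+$.

For a budget vector $y$ with total $T$, define

$$\ell=V_h-U_h,\qquad S=\sum_{j\in L}\sqrt{v_jy_j},\qquad W=\sum_{j\in R}y_j+\sum_{j\in R}x_{hj}.$$

Here $\ell$ is the value that $h$ loses, and $W$ is the budget absent from the contests between $h$ and its leaves.

Let $A=\sum_j(x_{hj}+x_{jh})$. Since $\lambda_h>0$, we have $y_h\le A\le T$. By (3) and Cauchy–Schwarz,

$$\ell=\lambda_hA,\qquad A\sqrt{\lambda_h}=\sum_j\sqrt{v_jx_{jh}}\le\sqrt{V_h(T-y_h)}.\tag{11}$$

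We use two facts.

*Fact 1. If $y_h\ge1-O(\delta)$, then $\lambda_h=O(\delta)$ and $\ell=O(\delta)$.* This is immediate from (11).

*Fact 2. If $\ell=O(\delta)$, then $x_{jh}=y_j=O(\delta)$ for all $j\in L$, and*

$$U_a=\sqrt{v_ay_a\lambda_h},\qquad\sqrt{\lambda_h}=\frac S{T-W},\qquad\frac{S^2}{T-W}\le\ell\le\frac{S^2T}{(T-W)^2}.\tag{12}$$

Indeed, each $j\in L$ has $p_{jh}\le\ell/v_j<1$. So (5) gives the formula for $U_a$, and $y_j=x_{jh}\le Tp_{jh}=O(\delta)$. The total effort on the items between $h$ and $L$ is then $T-W$, and (3) gives $(T-W)\sqrt{\lambda_h}=S$. The bounds on $\ell$ follow from $T-W\le A\le T$.

Now suppose that, at some profile, neither $a$ nor $h$ can gain more than $\delta^4$. Unmarked quantities refer to this profile. Let $g\le\delta$ be the total that $a$ gives to $R$.

**Step 1. Player $h$ can cheaply set the players in $R$ against one another, so $W=O(g+\delta^3)$.**

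If $h$ withdraws all its gifts, the players in $R$ hold at most $g+n\delta^3$ in total. Put

$$t=\frac{g+n\delta^3}{\min_{j\in R^+}V_j^R}=O(\delta).$$

Let $h$ withdraw its gifts and then raise the budget of each $j\in R^+$ to exactly $tV_j^R$. This costs $O(t)$ and is feasible. Mark the resulting quantities with primes. We have $S'\le S$, and Fact 1 gives $\ell'=O(\delta)$.

For $j\in R^+$, equation (4) gives $\lambda_j'tV_j^R\le V_j^R/4+\ell'$. Therefore $\lambda_j'\le\Lambda:=1/(2t)$.

Let $j$ have the smallest cost in $R^+$. Its neighbors in $R$ have positive costs in $[\lambda_j',\Lambda]$, where the function $s\mapsto s/(\lambda_j'+s)^2$ is nonincreasing. So (2) gives

$$tV_j^R\ge V_j^R\frac{\Lambda}{(\lambda_j'+\Lambda)^2},\qquad\text{hence}\qquad\lambda_j'\ge\sqrt{\Lambda/t}-\Lambda>\frac1{5t}.$$

It follows that $x_{hi}'\le v_i/\lambda_i'\le5v_it$ for every neighbor $i\in R$ of $h$. Thus $W'=O(t)$.

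By assumption, $\ell\le\ell'+\delta^4=O(\delta)$. Fact 2 therefore applies to the original profile, and gives $y_a=O(\delta)$ and $S=O(\sqrt\delta)$. By keeping its whole budget, player $a$ would win with probability at least $\delta/T$. Hence

$$v_a\delta/T-\delta^4\le U_a\le\ell.$$

Both $U_a$ and $\ell$ are thus $\Theta(\delta)$, and a change of $\delta^4$ in either is a relative change of $O(\delta^3)$. In particular $\ell'\ge(1-O(\delta^3))\ell$. Applying (12) to both profiles and using $S'\le S$, we obtain

$$1-W/T\ge(1-O(\delta^3))(1-W'/T)^2.$$

Therefore $W=O(g+\delta^3)$. This also shows that $y_h\ge1-O(\delta)$.

**Step 2. The gifts of $a$ to $R$ do not pay, so $W=O(\delta^3)$.**

Let $a$ withdraw its gifts to $R$. Its budget becomes $y_a+g$, the quantity $S$ does not decrease, and $y_h$ is unchanged. By Facts 1 and 2, its new payoff is at least $\sqrt{v_a(y_a+g)}\,S/T$. Comparing with (12),

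$$\sqrt{1+g/y_a}\,(1-W/T)\le1+O(\delta^3).$$

Step 1 now gives $g/y_a=O(g+\delta^3)$. Since $y_a=O(\delta)$, we conclude that $g=O(\delta^4)$ and $W=O(\delta^3)$. In particular, every player in $R$ has budget $O(\delta^3)$.

**Step 3. Player $a$ now gains by funding $k$.**

Fix a constant $\theta\in(0,1/2]$, to be chosen below. Let $a$ multiply its whole donation vector, including $d_{aa}$, by $1-\theta$, and give the released amount $\theta\delta$ to $k$. Mark the resulting quantities with hats. Then:

- $\hat y_j\ge(1-\theta)y_j$ for $j\in L$;
- $\hat y_h\ge1-O(\delta)$ and $\hat y_k\ge\theta\delta$;
- $\hat y_j=O(\delta^3)$ for $j\in R\setminus\{k\}$.

Facts 1 and 2 apply to $\hat y$. By (3), $\hat\lambda_k\ge v_k/T-\hat\lambda_h\ge v_k/2$. So the budget constraint of $k$ is tight, and for each of its neighbors $j\in R$,

$$\hat x_{kj}\le\sqrt{v_{kj}\hat y_j/\hat\lambda_k}=O(\delta^{3/2}).$$

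Thus $\hat x_{kh}\ge\theta\delta/2$ for small $\delta$, and (11) gives

$$T\sqrt{\hat\lambda_h}\ge\sqrt{1-\theta}\,S+\sqrt{v_k\theta\delta/2}.$$

Because $S=O(\sqrt\delta)$, there is a constant $\kappa\in(0,1]$, independent of $\theta$ and $\delta$, such that

$$\frac{\hat U_a}{U_a}\ge\Big(1-\frac WT\Big)\Big(1-\theta+\frac{\sqrt{(1-\theta)v_k\theta\delta/2}}{S}\Big)\ge(1-O(\delta^3))(1-\theta+\kappa\sqrt\theta).$$

Choose $\theta=\kappa^2/4$, so that the last factor equals $1+\kappa^2/4$. Since $U_a=\Theta(\delta)$, player $a$ gains at least a positive constant times $\delta$. This exceeds $\delta^4$, a contradiction. ∎

### E. Proof of Theorem 2(b)

Choose $M\ge\max\{200,4/\varepsilon^2\}$. The items have values

$$v_{34}=v_{35}=v_{45}=1,\qquad v_{15}=v_{56}=M^{-4},\qquad v_{26}=M^{-7},$$

and the initial budgets are

$$B_1=B_2=1,\qquad B_3=B_4=M^{-5},\qquad B_5=B_6=M.$$

The donation graph has the edges $(1,3)$ and $(2,4)$. At every profile, $y_5=y_6=M$ and the other budgets are at most $1+M^{-5}<2$. Players 1 and 2 are leaves attached to 5 and 6, so $\lambda_5,\lambda_6>0$.

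**One leaf always does badly.** If $x_{62}\ge M/2$, then $p_{26}\le4/M$. Otherwise $x_{65}>M/2$, and (3) gives $\lambda_5\le2M^{-5}$. In that case $p_{15}^2=\lambda_5x_{15}/v_{15}\le4/M$. Hence

$$\min\{p_{15},p_{26}\}\le2/\sqrt M\le\varepsilon.$$

It remains to show that each leaf can deviate and win with certainty. Below, all quantities refer to the profile after the deviation.

**Player 1 can win.** It gives $1/2$ to player 3 if $y_4\le1/(32M)$, and gives nothing otherwise. In both cases $y_1\ge1/2$.

Suppose $p_{15}<1$. Then (5) gives $\lambda_5<2M^{-4}$. For $\{i,j\}=\{3,4\}$, equation (3) gives $\lambda_i+\lambda_5\ge1/(M+2)$. Consequently

$$\lambda_i\ge\frac1{2M},\qquad x_{i5}\le\lambda_5(M+2)^2\le3M^{-2},\qquad x_{ij}\le\sqrt{2My_j}.$$

The budget constraint of $i$ is tight, so

$$y_i\le3M^{-2}+\sqrt{2My_j}.$$

If player 1 gave $1/2$, taking $i=3$ yields $1/2\le3M^{-2}+1/4$. If it gave nothing, then $y_3\le M^{-5}$, and taking $i=4$ yields $1/(32M)<5M^{-2}$. Both inequalities are false for $M\ge200$. So $p_{15}=1$.

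**Player 2 can win.** It gives nothing if $y_3\le2M^{-5}$. Otherwise it gives the amount that makes $y_4=y_3/2$, which is possible because player 4 retains at most $M^{-5}$. In both cases $y_2\ge1/3$.

Suppose $p_{26}<1$. Then $\lambda_6<3M^{-7}$, and (3) gives

$$x_{56}\le\lambda_6(2M)^2/v_{56}\le12/M\le1.$$

It follows that $\lambda_5+\lambda_6\ge M^{-4}/(M+1)$. Hence $\lambda_5\ge M^{-5}/2$ and

$$x_{51}\le\sqrt{v_{15}y_1/\lambda_5}\le2\sqrt M.$$

We claim that $x_{53},x_{54}\le18$. If player 2 gave nothing, then $x_{5i}\le\sqrt{y_i/\lambda_5}\le2$ for $i=3,4$.

Otherwise, put $s=y_3<2$ and label $\{i,j\}=\{3,4\}$ so that $\lambda_i\ge\lambda_j$. The total effort on item $(3,4)$ is at most $3s/2$, so $\lambda_i\ge1/(3s)$. By (4), $\lambda_5\le1/M$. Therefore

$$x_{i5}\le\lambda_5/\lambda_i^2\le9s^2/M\le s/4.$$

Since $y_i\ge s/2$ and $\lambda_i>0$, this gives $x_{ij}\ge s/4$. By (3),

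$$\lambda_j\ge\frac{s/4}{(3s/2)^2}=\frac1{9s}.$$

Thus $x_{5l}\le1/\lambda_l\le9s\le18$ for $l=3,4$, as claimed.

The efforts of player 5 now sum to at most $37+2\sqrt M<M$. This contradicts (2), because $\lambda_5>0$. So $p_{26}=1$. ∎
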